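# Inexact master solutions give polynomial iteration bounds for column-and-constraint generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that solving the master problems of column-and-constraint generation (C&CG) inexactly can reduce the number of iterations exponentially. Suppose that the first stage is continuous and that each master is solved by a path-following method stopped at its tolerance. Then the inexact method (i-C&CG) of Tsang, Shehadeh and Curtis needs a number of iterations polynomial in the dimensions, the cost range and $1/\varepsilon$, for every uncertainty set. Exact C&CG can need $2^n-1$ iterations on instances where this bound is $\widetilde O(n^5)$. With binary first-stage variables, a random choice among near-optimal master solutions gives a bound polynomial in a Helly number of the instance. That number is a lower bound for every scenario generation method on some restriction of the instance. The analysis also covers primal-dual column generation.

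## 1. Introduction

In a two-stage robust optimization (RO) problem, a first decision is fixed, an adversary picks a scenario from an uncertainty set, and a recourse decision follows. The usual exact algorithm is the column-and-constraint generation (C&CG) method of Zeng and Zhao [1]. Its master problem holds one copy of the recourse problem for each scenario found so far. Its subproblem finds the worst scenario for the master's solution.

Because the masters are expensive, several authors solve them only approximately [2, 3, 4]. The i-C&CG method of Tsang, Shehadeh and Curtis [2] stops each master at a relative gap and imposes the value found as a floor on the next master. It backtracks when this floor comes close to the upper bound. They proved finite convergence and reported large savings. The guarantees in [1, 2, 4] rest on the fact that no scenario is generated twice, so they allow as many iterations as there are scenarios or extreme points. They leave open whether inexactness only makes iterations cheaper or can also make them fewer.

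For continuous problems, polynomial bounds are known for other algorithms. Examples include level methods [5], cutting plane methods that delete constraints [6, 7], and a recent method that replaces the subproblem by sampling [8]. Some of these have much better bounds than ours. Closest to our analysis is that of the analytic center cutting plane method by Goffin, Luo and Ye [9], with its extensions to multiple and conic cuts [10, 11]. These works add cuts in a fixed space and query the center of a localization set. C&CG adds whole blocks of new variables and constraints, and queries whatever point its solver returns. Stopping an interior point solver early is the idea of primal-dual column generation, for which Gondzio, González-Brevis and Munari [12, 13] prove finite convergence. We know of no polynomial iteration bound for that method or for i-C&CG.

For discrete problems, bounds in terms of Helly-type numbers are known for Clarkson's algorithm [14], centerpoint methods [15] and query learning [16]. These need access to all violated constraints, or the computation of a deep point of a discrete set. A master solver and a worst-case subproblem provide neither.

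In this paper, we keep the subproblem and the backtracking routine of [2] and specify only which inexact solution the master solver returns. Theorem 5 gives a polynomial iteration bound when this solution is near the central path. Theorem 7 extends the bound to mixed-binary first stages. It implies that i-C&CG has a polynomial bound on every class of instances, closed under restriction, on which any scenario generation method has one. Exact C&CG fails exponentially in both settings. All bounds count iterations rather than running time, and we have not optimized their exponents.

Section 2 states the problem, and Section 3 gives lower bounds for exact C&CG. Section 4 contains the method, its analysis and a variant. Proofs of the negative examples are in the appendices.

## 2. Two-stage RO Problem and Assumptions

We consider

$$
\upsilon^\star=\min_{x\in\mathcal X}\max_{\xi\in\Xi}f(x,\xi),\qquad 
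f(x,\xi)=c_\xi(x)+\min\{q_\xi^\top y:\ A_\xi x+W_\xi y\ge b_\xi,\ y\ge0\},\tag{1}
$$

where $c_\xi$ is affine and $y$ is continuous. All data may depend on $\xi$, which includes the right-hand-side uncertainty of [1, 2].

We make four assumptions. First, $\mathcal X=\{(z,u):z\in\mathcal Z,\ u\in\mathcal U(z)\}$, where $\emptyset\ne\mathcal Z\subseteq\{0,1\}^p$ and each $\mathcal U(z)\subset\mathbb R^n$ is a nonempty polytope. Either $p$ or $n$ may be zero. Second, recourse is relatively complete, and $q_\xi^\top y>0$ for every nonzero $y\ge0$ with $W_\xi y\ge0$. The latter condition ensures that central paths exist. Third, a subproblem oracle returns a maximizer of $f(x,\cdot)$ over $\Xi$.

Finally, costs are scaled so that $1\le f\le R$ on $\mathcal X\times\Xi$, where $R\ge2$. We take $R$ large enough that, at every point of $\mathcal U(z)$, the convex function $f(z,\cdot,\xi)$ on $\mathcal U(z)$ has a subgradient $g$ with

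$$|g^\top(u'-u'')|\le R\qquad\text{for all }u',u''\in\mathcal U(z).$$

A Lipschitz constant times a diameter suffices for this. We call $R$ the *cost range*.

Let $\nu$ bound both the number of inequalities describing any $\mathcal U(z)$ and one plus the number of recourse inequalities, including $y\ge0$. For a finite nonempty $\mathcal S\subseteq\Xi$, put

$$
\upsilon(\mathcal S;z)=\min_{u\in\mathcal U(z)}\max_{\xi\in\mathcal S}f(z,u,\xi),\qquad \upsilon(\mathcal S)=\min_{z\in\mathcal Z}\upsilon(\mathcal S;z).
$$

For $\gamma\ge0$, the *Helly number* $h_\gamma$ is the least $h\ge1$ with the following property. For every nonempty $\mathcal Z'\subseteq\mathcal Z$ and every finite nonempty $\mathcal S\subseteq\Xi$, some nonempty $\mathcal S'\subseteq\mathcal S$ with $|\mathcal S'|\le h$ satisfies

$$
(1+\gamma)\min_{z\in\mathcal Z'}\upsilon(\mathcal S';z)\ \ge\ \min_{z\in\mathcal Z'}\upsilon(\mathcal S;z).
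$$

We call $(\mathcal Z',\mathcal S)$ a *restriction* of the instance. Helly's theorem gives $h_\gamma\le(n+1)|\mathcal Z|$.

## 3. The Column-and-constraint Generation (C&CG) Method

Exact C&CG starts from one scenario. In each iteration, it finds a point $x$ attaining $\upsilon(\mathcal S)$ and adds a worst-case scenario for $x$ to $\mathcal S$. It stops when the relative gap between $\upsilon(\mathcal S)$ and the best robust cost found is below $\varepsilon$.

Kelley's method is known to be exponential in the worst case [17, Section 3.3]. The next examples show the same for C&CG in a form that does not depend on tie-breaking (see Appendix A for a proof).

**Proposition 1.** *Let $\varepsilon\le1/4$ and $0<\gamma\le1/2$. There are instances with right-hand-side uncertainty and a given initial scenario such that:*

*(a) $p=0$, $R=n\ge2$, $\nu=O(n)$, and every run of exact C&CG takes at least $2^n-1$ iterations;*

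*(b) $n=0$, $R=3$, $\nu=O(p)$, $h_\gamma=1$, and every run of exact C&CG takes at least $2^p$ iterations.*

## 4. The i-C&CG Method with Centered Master Solutions

Section 4.1 describes the master solver, and Section 4.2 proves the main bound. Section 4.3 treats the binary variables. Section 4.4 studies a variant without the floor.

### 4.1. The method

Once $z$ is fixed, the master problem with floor $\overline L$ is a linear program in $w=(u,\theta,(y_\xi)_{\xi\in\mathcal S})$:

$$
\begin{aligned}
\text{minimize}\quad&\theta\\
\text{subject to}\quad&u\in\mathcal U(z),\qquad \theta\ge\overline L,\\
&\theta\ge c_\xi(x)+q_\xi^\top y_\xi,\quad A_\xi x+W_\xi y_\xi\ge b_\xi,\quad y_\xi\ge0\qquad(\xi\in\mathcal S),
\end{aligned}\tag{2}
$$

where $x=(z,u)$. The constraints indexed by one scenario form its *block*.

We treat inequalities that are tight on the whole feasible set as equations. Whether an inequality is of this kind does not depend on $\overline L$ or on the other scenarios. Indeed, any feasible point extends to a larger master if we raise $\theta$ and append optimal recourse decisions. Write the remaining inequalities as $s_0(w)=\theta-\overline L\ge0$ and $s_i(w)\ge0$ for $i\in I$. Their number $N=|I|+1$ satisfies $|\mathcal S|+1\le N\le3\nu|\mathcal S|$.

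A strictly feasible dual solution is a vector $\pi>0$ such that

$$
\sum_{i\in I\cup\{0\}}\pi_i\big(s_i(w')-s_i(w)\big)=\theta'-\theta\tag{3}
$$

for all $w,w'$ satisfying the equations. The duality gap at a feasible $w$ is $G=\sum_i\pi_is_i(w)$, and $\theta-G$ is a lower bound for (2). Put $\omega_i=N\pi_is_i(w)/G$.

Fix $\beta\in(0,1]$. We call $(w,\pi)$ a *centered solution with tolerance $\eta$* if $w$ is feasible, all $s_i(w)$ are positive, and

$$
\sum_i(\omega_i-1)^2\le\tfrac1{16},\qquad \beta\eta\,\theta\le G\le\eta\,\theta.\tag{4}
$$

The first condition is the standard narrow neighborhood of the central path [18]. The second says that the solver meets its tolerance and does not go far beyond it.

For example, start a short-step path-following method in this neighborhood with a gap above the tolerance, and stop it as soon as $G\le\eta\theta$. If no step more than halves $G$ and $\eta\le1/2$, it returns a centered solution with $\beta=1/4$.

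Raising only $\theta$ in (3) shows that $\pi_0\le1$. Hence (3) can be written as

$$
\sum_{i\in I}\omega_i\Big(\frac{s_i(w')}{s_i(w)}-1\Big)=\lambda(\theta'-\theta),\qquad \lambda=\frac{(1-\pi_0)N}{G}\in\Big[0,\frac NG\Big].\tag{5}
$$

**Algorithm 1** (i-C&CG with centered master solutions).

*Initialization.* Choose $\varepsilon\in(0,1/2]$, $\eta=\eta_1\in(0,1/4]$, $\alpha\in(0,1)$ and $\kappa\in[0,\varepsilon/8]$. Let $\mathcal S$ contain one scenario, and set $\overline L=\underline L=1$ and $\overline U=\infty$.

1. **Master problem.**
   - 1.1. Choose $z\in\mathcal Z$ with $\upsilon(\mathcal S;z)\le(1+\kappa)\upsilon(\mathcal S)$.
   - 1.2. Find a centered solution of (2) with tolerance $\eta$. If $(\theta-G)/(1+\kappa)>\overline L$, set $\underline L\leftarrow(\theta-G)/(1+\kappa)$.
   - 1.3. Set $\overline L\leftarrow\theta$.
2. **Subproblem.** Find a worst-case scenario $\xi$ for $x=(z,u)$. Set $\overline U\leftarrow\min\{\overline U,f(x,\xi)\}$.
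3. **Test and backtracking.** If $(\overline U-\underline L)/\overline U<\varepsilon$, return the point attaining $\overline U$. Otherwise take one of the following steps and go to step 1.
   - *Exploitation.* If $(\overline U-\theta)/\overline U<\varepsilon/2$, set $\overline L\leftarrow\underline L$ and $\eta\leftarrow\alpha\eta$.
   - *Exploration.* Otherwise add $\xi$ to $\mathcal S$.

**Remark 1.** For $\kappa=0$, this is Algorithm 2 of [2] with a common master tolerance $\eta$ and $\widetilde\varepsilon=\varepsilon/2$. We start from one scenario and the known bound $1$, and we return the best point found. For $\kappa>0$, the master is solved only to the looser gap $\eta+\kappa$. If $p=0$, step 1.1 is void.

### 4.2. Theoretical Properties

Implied constants depend only on $\alpha$ and $\beta$, and $\widetilde O$ hides powers of the logarithm of its argument. Put $\varepsilon_0=\min\{\varepsilon,\eta_1\}$.

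We first show that the method never needs a very accurate master solve. For general solvers, the error of the floor can compound geometrically [2, Proposition 2]. For centered solutions it grows only like a harmonic sum.

**Proposition 2.** *In every iteration, $\underline L\le\upsilon(\mathcal S)$, $1\le\theta\le2R$, and*

$$
(1-2\eta)\prod_{j=1}^{|\mathcal S|}\Big(1-\frac{5\eta}{2j+2}\Big)\,\theta\ \le\ (1+\kappa)\,\upsilon(\mathcal S).\tag{6}
$$

*Every tolerance used in the first $T$ iterations is at least $\alpha^2\min\{\eta_1,\ \varepsilon/(32\ln(T+1))\}$.*

*Proof.* We have

$$\theta-G\le\max\{\overline L,\upsilon(\mathcal S;z)\}\le(1+\kappa)\max\{\overline L,\upsilon(\mathcal S)\}.$$

So step 1.2 preserves $\underline L\le\upsilon(\mathcal S)$. The floor used in (2) is either $\underline L$ or the value $\theta<\overline U$ from an exploration step. In both cases it is at most $R$. Hence $(1-\eta)\theta\le R$, and so $1\le\theta\le2R$.

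To prove (6), suppose first that $\pi_0\le1/2$. Apply (3) to an optimal solution $w'$ of (2) without its floor. This gives $(1-\pi_0)(\theta-\upsilon(\mathcal S;z))\le G\le\eta\theta$. Thus $(1-2\eta)\theta\le\upsilon(\mathcal S;z)$, which implies (6).

If instead $\pi_0>1/2$, then $\omega_0\le5/4$ gives

$$
\theta-\overline L=\frac{\omega_0G}{N\pi_0}\le\frac{5\eta\,\theta}{2|\mathcal S|+2}.
$$

In the first iteration and after an exploitation step, $\overline L=\underline L\le\upsilon(\mathcal S)$, and (6) follows. After an exploration step, $\overline L$ is the previous value of $\theta$, the tolerance is unchanged, and $\mathcal S$ has gained one scenario. Then (6) follows by induction.

In the first $T$ iterations, $|\mathcal S|\le T$, so (6) yields

$$(1-6\eta\ln(T+1))\,\theta\le(1+\kappa)\upsilon(\mathcal S).$$

Suppose that one of these iterations is an exploitation step with $\eta\le\varepsilon/(32\ln(T+1))$. Then $\theta>(1-\varepsilon/2)\overline U$. The next master has the same $\mathcal S$ and floor $\underline L$. After it is solved, $\underline L\ge(1-\eta)\upsilon(\mathcal S)/(1+\kappa)$. Therefore

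$$
\frac{\underline L}{\overline U}>\frac{(1-\varepsilon/2)(1-6\eta\ln(T+1))(1-\eta)}{(1+\kappa)^2}\ge1-\frac\varepsilon2-8\eta\ln(T+1)-2\kappa\ge1-\varepsilon,
$$

and the method stops. So once the tolerance is at most $\varepsilon/(32\ln(T+1))$, it is reduced at most once more. ∎

Next we measure how far the master solutions move. Let $V\in(0,1]$ and $k\ge1$. A *chain of depth $V$* is a sequence $w_1,\dots,w_{k+1}$ of centered solutions with the following properties:

- They share the same $z$, and $1\le\theta_a\le2R$ for all $a$.
- Their scenario sets satisfy $\mathcal S_1\subseteq\dots\subseteq\mathcal S_{k+1}$.
- For each $a\le k$, some $\xi_a\in\mathcal S_{a+1}$ has $f(z,u_a,\xi_a)\ge\theta_a+V$.

Let $I_a$ index the inequalities of the $a$-th master other than the floor. Define

$$
\varphi(\rho)=\rho-1-\ln\rho\ \ge0,\qquad \rho_{ai}=\frac{s_i(w_{a+1})}{s_i(w_a)},\qquad D_a=\sum_{i\in I_a}\varphi(\rho_{ai}).
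$$

Proposition 3 shows that $\sum_aD_a$ grows almost quadratically in the length of the chain. Its determinant argument is of the kind used in [9] and in bounds on the eluder dimension [19].

**Proposition 3.** *Every chain of depth $V$ satisfies*

$$
k^2\le18(n+1)\frac{R^2}{V^2}\ln(k+1)\Big(k+2\sum_{a=1}^kD_a\Big).
$$

*Proof.* For $b\le k$, take a subgradient $g$ of $f(z,\cdot,\xi_b)$ at $u_b$ as in Section 2, and put

$$\ell_b(w)=\theta-f(z,u_b,\xi_b)-g^\top(u-u_b).$$

Let $v_b\in\mathbb R^{n+1}$ be the gradient of $\ell_b$ in $(u,\theta)$, and let $d_a=(u_{a+1}-u_a,\ \theta_{a+1}-\theta_a)$. Then $\ell_b(w_a)\le3R$ and $|v_b^\top d_a|\le3R$ for all $a,b$. Since $\ell_a(w_a)\le-V$ and $\ell_a(w_{a+1})\ge0$, we also have $v_a^\top d_a\ge V$.

The point $u_b$ lies in the relative interior of $\mathcal U(z)$. By convexity, the subgradient inequality therefore holds on the affine hull of $\mathcal U(z)$. Thus $\ell_b\ge0$ whenever $u$ lies in this hull and the block of $\xi_b$ is satisfied. By Farkas' lemma, on feasible points $\ell_b$ equals a nonnegative constant plus a nonnegative combination of the slacks in that block. Some slack has a positive coefficient, because $\ell_b$ depends on $\theta$.

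Let $b<a$. It follows that $\ell_b(w_a)>0$, and that $\ell_b(w_{a+1})/\ell_b(w_a)$ is a convex combination of $1$ and the ratios $\rho_{ai}$ in the block of $\xi_b$. The function $\varphi$ is convex and nonnegative, with $\varphi(1)=0$. Taylor's theorem gives $\varphi(\rho)\ge(\rho-1)^2/(2\max\{1,\rho\}^2)$. Hence

$$
\sum_{i\text{ in the block of }\xi_b}\varphi(\rho_{ai})\ \ge\ \varphi\Big(\frac{\ell_b(w_{a+1})}{\ell_b(w_a)}\Big)\ \ge\ \frac{(v_b^\top d_a)^2}{18R^2}.
$$

The scenarios $\xi_b$ are distinct, because $\xi_b\in\mathcal S_{b+1}\setminus\mathcal S_b$. Summing over $b<a$ gives

$$\sum_{b<a}(v_b^\top d_a)^2\le18R^2D_a.$$

Work in the span of $v_1,\dots,v_k$, projecting each $d_a$ onto it. There the matrices

$$H_a=\frac1k\sum_{b=1}^kv_bv_b^\top+\sum_{b<a}v_bv_b^\top$$

are positive definite, and $d_a^\top H_ad_a\le9R^2(1+2D_a)$. By the Cauchy–Schwarz inequality,

$$v_a^\top H_a^{-1}v_a\ge\frac{V^2}{9R^2(1+2D_a)}.$$

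We have $H_{k+1}=(k+1)H_1$ and $\det H_{a+1}=(1+v_a^\top H_a^{-1}v_a)\det H_a$. Using $\ln(1+t)\ge t/2$ on $[0,1]$, we obtain

$$
(n+1)\ln(k+1)\ \ge\ \frac{V^2}{18R^2}\sum_{a=1}^k\frac1{1+2D_a}\ \ge\ \frac{V^2}{18R^2}\cdot\frac{k^2}{k+2\sum_aD_a}.\qquad∎
$$

Proposition 4 bounds the same sum from above. The telescoping step resembles the be-the-leader argument of [20].

**Proposition 4.** *Suppose that every master in a chain has $N\le\overline N$ and $G\ge\delta$, where $0<\delta\le1$. Let $\lambda_a$ be the number in (5) for $w_a$. Then*

$$
\sum_{a=1}^kD_a\le2\overline N\ln\frac{4R\overline N}{\delta}+2\sum_{a=1}^k\lambda_a(\theta_{a+1}-\theta_a)+\frac k4 .
$$

*Proof.* For $t\le1/4$, the maximum of $2t(\rho-1)-\varphi(\rho)$ over $\rho>0$ is $-2t-\ln(1-2t)\le4t^2$. Apply this with $t=1-\omega_i$, where the $\omega_i$ belong to $w_a$. Together with (5), it gives

$$
\sum_{i\in I_a}(\rho_{ai}-1)\le\lambda_a(\theta_{a+1}-\theta_a)+\frac{D_a}2+2\sum_{i\in I_a}(1-\omega_i)^2.
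$$

The left side equals $D_a+\sum_i\ln\rho_{ai}$. Therefore

$$
D_a\le-2\sum_{i\in I_a}\ln\rho_{ai}+2\lambda_a(\theta_{a+1}-\theta_a)+4\sum_{i\in I_a}(1-\omega_i)^2.\tag{7}
$$

The last term is at most $1/4$. When we sum over $a$, the logarithms telescope separately for each inequality. If $i$ first appears in $I_a$, it contributes $2\ln(s_i(w_a)/s_i(w_{k+1}))$.

To bound this ratio, extend $w_a$ to a point $w'$ of the last master by setting $\theta'=2R$ and appending optimal recourse decisions. All slacks in $I_{k+1}$ are nonnegative at $w'$, and $s_i(w')\ge s_i(w_a)$. Identity (5) at $w_{k+1}$ gives

$$
\frac34\cdot\frac{s_i(w_a)}{s_i(w_{k+1})}\le\sum_{j\in I_{k+1}}\omega_j\frac{s_j(w')}{s_j(w_{k+1})}\le\overline N+\frac{2R\overline N}\delta\le\frac{3R\overline N}{\delta}.
$$

So each of the at most $\overline N$ inequalities contributes at most $2\ln(4R\overline N/\delta)$. ∎

Step 1.3 controls the middle term of this bound, since it makes $\theta$ increase between exploitation steps. This leads to the main result.

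**Theorem 5.** *Suppose that step 1.1 returns at most $Z$ distinct vectors. Then Algorithm 1 terminates, with a certified relative gap below $\varepsilon$, within $O(B\ln^3B)$ iterations, where*

$$
B=\frac{Z^2(n+1)\,\nu R^3}{\varepsilon^2\,\varepsilon_0}.
$$

*In particular, if the first stage is continuous and $\eta_1=1/4$, it takes $\widetilde O(n\nu R^3/\varepsilon^3)$ iterations, for every uncertainty set.*

*Proof.* The certificate is valid by Proposition 2. Suppose that the method performs at least $T$ iterations, and put $\Lambda=\ln(2\nu RT/\varepsilon_0)$.

In the first $T$ iterations, $N\le\overline N=3\nu T$. By Proposition 2 and (4), also $G\ge\delta=\beta\alpha^2\varepsilon_0/(32\Lambda)$. The lower bound on the tolerance shows that the number $E$ of exploitation steps among the first $T-1$ iterations is $O(\Lambda)$.

The value $\theta$ can decrease only directly after an exploitation step. So the sum of its increases is at most $2R(E+1)$, and the same holds along any subsequence.

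Fix $z$, and suppose that $k+1\ge2$ of the exploration steps use it. In an exploration step, $f(x,\xi)-\theta\ge\overline U-\theta\ge\varepsilon/2$. These iterations therefore form a chain of depth $\varepsilon/2$. Since $0\le\lambda_a\le\overline N/\delta$, Proposition 4 gives

$$
\sum_aD_a\le2\overline N\ln\frac{4R\overline N}\delta+\frac{4R(E+1)\overline N}{\delta}+\frac T4=O\Big(\frac{\nu RT\Lambda^2}{\varepsilon_0}\Big).
$$

Proposition 3 now gives $k^2=O(BT\Lambda^3/Z^2)$. Summing over the at most $Z$ vectors $z$,

$$T\le1+E+Z+O\big(\sqrt{BT\Lambda^3}\big)=O\big(\sqrt{BT\Lambda^3}\big).$$

Thus $T=O(B\Lambda^3)$. Since $\Lambda\le\ln(BT)$, this implies $T=O(B\ln^3B)$. ∎

**Remark 2.** On the instances of Proposition 1(a), with $\varepsilon=\eta_1=1/4$, Algorithm 1 needs $\widetilde O(n^5)$ iterations. Exact C&CG needs $2^n-1$, even if it uses the same interior point solver run to optimality.

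**Remark 3.** The scenario added in an exploration step need not be a worst one. The proof uses only that $f(x,\xi)\ge\theta+\varepsilon/2$.

The power of $R$ in Theorem 5 cannot be replaced by a power of $\ln R$ (see Appendix B for a proof).

**Proposition 6.** *For every $J\ge2$, there is an instance with $p=0$, $n=2J+1$, $\nu=O(J^5)$, $R=2^{O(J)}$ and a given initial scenario on which every run of Algorithm 1 with $\kappa=0$ takes at least $2^J-2$ iterations.*

### 4.3. Choosing the binary variables

It remains to control $Z$. Proposition 1(b) shows that always taking the best $z$ can make it exponential, even when $h_\gamma=1$. We use the freedom in step 1.1 to choose $z$ at random.

Let $p\ge1$, $\gamma=\varepsilon/20$ and $\kappa=\varepsilon/8$. Keep a *target* $\tau$, initially $1+\gamma$, and write $\mathcal A=\{z\in\mathcal Z:\upsilon(\mathcal S;z)\le\tau\}$. Implement step 1.1 as follows.

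- If the previous $z$ satisfies $\upsilon(\mathcal S;z)\le(1+\gamma)\tau$, keep it.
- Otherwise, and in the first iteration, multiply $\tau$ by $1+\gamma$ as long as $\mathcal A$ is empty. Then make a *draw*: choose a fresh uniform $\sigma\in[0,1]^p$, and take any $z\in\mathcal A$ that minimizes $\sigma^\top z$ up to an additive error of $1/(8p)$.

A draw is an inexact solve of the mixed-binary master with objective $\sigma^\top z$ and with the floor replaced by $\theta\le\tau$. The rule maintains $\tau\le(1+\gamma)\upsilon(\mathcal S)$. Since $(1+\gamma)^2\le1+\kappa$, it meets the requirement of step 1.1.

Let $M$ be the number of scenarios that can enter $\mathcal S$. If $\Xi$ is a polytope and only its extreme points are used, as in [1, 2], then $\log_2M$ is at most the number of its facets.

The next proof combines the isolation lemma [21], the union bound behind Occam's razor [22], and the expected optimum of a random linear function as a measure of size [23].

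**Theorem 7.** *Let $\zeta\in(0,1)$. With probability at least $1-\zeta$, the rule above makes at most*

$$
Z=O\Big(\frac{p^2\ln R}{\varepsilon}\Big(h_\gamma\ln M+\ln\frac{pR}{\varepsilon\zeta}\Big)\Big)
$$

*draws, and Algorithm 1 terminates within $\widetilde O\big(Z^2(n+1)\nu R^3/(\varepsilon^2\varepsilon_0)\big)$ iterations.*

*Proof.* For a nonempty $\mathcal A\subseteq\{0,1\}^p$, let $\hat z(\sigma)$ be the almost surely unique minimizer of $\sigma^\top z$ on $\mathcal A$. Call $\sigma$ *isolating* if every other point of $\mathcal A$ is worse by more than $1/(8p)$.

If $\sigma$ is not isolating, then for some $i$ the minima over $z_i=0$ and over $z_i=1$ differ by at most $1/(8p)$. Given the other coordinates, this confines $\sigma_i$ to an interval of length $1/(4p)$. So $\sigma$ is isolating with probability at least $3/4$.

There are at most $J=1+\lfloor\ln R/\ln(1+\gamma)\rfloor$ targets. Put $h=h_\gamma$ and

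$$m=\big\lceil4\ln\big(M^hJ(16p^2+1)/\zeta\big)\big\rceil.$$

While the target is fixed, $\mathcal A$ only shrinks. Split the draws at each target into consecutive groups of $m$. Call a group *complete* if another draw at the same target follows it.

Consider one group, and condition on the history before its first draw. Let $\mathcal A_a$ be the set $\mathcal A$ at its $a$-th draw, and let $z_a$ be the outcome. If the group is complete, let $\mathcal A_{m+1}$ be the set at the following draw. Define $\hat z$ and isolation with respect to $\mathcal A_1$, and let $P$ be the distribution of $\hat z$. Say that the group *fails* if it is complete and $P(\mathcal A_{m+1})\ge1/2$.

We first bound the probability of failure. Fix a nonempty set $\mathcal S'$ of at most $h$ of the $M$ scenarios, and let $\mathcal K=\{z:\upsilon(\mathcal S';z)>\tau\}$. Let $\mathcal E(\mathcal S')$ be the event that all $m$ draws of the group take place and

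$$
P(\mathcal A_a\setminus\mathcal K)\ge\tfrac12\quad\text{and}\quad z_a\in\mathcal K\qquad(a=1,\dots,m).
$$

The first condition is determined before the $a$-th vector $\sigma$ is chosen. Given that it holds, with probability at least $1/4$ this vector is isolating and has $\hat z(\sigma)\in\mathcal A_a\setminus\mathcal K$. In that case $z_a=\hat z(\sigma)\notin\mathcal K$, because $\mathcal A_a\subseteq\mathcal A_1$. Hence $\mathcal E(\mathcal S')$ has probability at most $(3/4)^m$.

Suppose now that the group fails, and let $\mathcal S$ be the scenario set at the following draw. Each $z_a$ has been abandoned, so $\upsilon(\mathcal S;z_a)>(1+\gamma)\tau$. Apply the definition of $h$ with $\mathcal Z'=\{z_1,\dots,z_m\}$. It gives $\mathcal S'\subseteq\mathcal S$ with $|\mathcal S'|\le h$ whose set $\mathcal K$ contains every $z_a$. Since $\mathcal S'\subseteq\mathcal S$, we have $\mathcal A_{m+1}\subseteq\mathcal A_a\setminus\mathcal K$ for all $a$. So $\mathcal E(\mathcal S')$ occurs.

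There are at most $M^h$ choices of $\mathcal S'$, so the group fails with probability at most $M^h(3/4)^m$. By the choice of $m$, with probability at least $1-\zeta$ none of the first $16p^2+1$ groups at any target fails.

Finally, let $\Phi(\mathcal A)=\mathbb E\min_{z\in\mathcal A}\sigma^\top z\in[0,p/2]$. Consider a complete group that does not fail. With probability at least $1/4$, an independent $\sigma$ is isolating and has $\hat z(\sigma)\notin\mathcal A_{m+1}$. Thus

$$\Phi(\mathcal A_{m+1})\ge\Phi(\mathcal A_1)+\frac1{32p}.$$

There can be at most $16p^2$ such groups at one target. So, with probability at least $1-\zeta$, there are at most $J(16p^2+1)m$ draws in total. Theorem 5 gives the iteration bound. ∎

By a *scenario generation method* we mean any method whose lower bounds come from masters over scenarios of the instance. It may select these scenarios in any way, even with knowledge of the solution.

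**Corollary 8.** *Let $\gamma=\varepsilon/20$. Every scenario generation method needs at least $h_\gamma$ scenarios to certify the gap $\varepsilon/21$ on some restriction of the instance. Hence, if some method certifies this gap on every restriction with at most $K$ scenarios, then Algorithm 1 with the rule above needs*

$$\operatorname{poly}\big(K,\ p,\ n,\ \nu,\ R,\ 1/\varepsilon_0,\ \ln M,\ \ln(1/\zeta)\big)$$

*iterations with probability at least $1-\zeta$.*

*Proof.* The first claim is trivial if $h_\gamma=1$. Otherwise, by minimality, there is a restriction on which every master with fewer than $h_\gamma$ scenarios has value below $1/(1+\gamma)$ times the optimum. This leaves a gap above $\gamma/(1+\gamma)\ge\varepsilon/21$. So $h_\gamma\le K$, and Theorem 7 applies. ∎

### 4.4. A variant without the floor

Let $p=0$, and remove the floor from (2), so that $N=|I|$ and $\pi_0=0$. In each iteration, find a centered solution, set $\underline L\leftarrow\max\{\underline L,\theta-G\}$, update $\overline U$, and add the worst-case scenario. Stop if the relative gap is below $\varepsilon$. Otherwise set

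$$\eta\leftarrow\min\Big\{\eta_1,\ \frac{\overline U-\underline L}{\Delta\,\overline U}\Big\},$$

where $\Delta>1$ is fixed. This is the tolerance rule of primal-dual column generation [12, 13]. When there are no recourse variables, (2) is the dual of an aggregated Dantzig–Wolfe master with bounded prices.

The values $\theta$ are no longer monotone, which leads to larger exponents. Constants may now also depend on $\Delta$.

**Theorem 9.** *This variant terminates within $\widetilde O\big(n^3\nu^3R^7/(\varepsilon^6\varepsilon_0)\big)$ iterations.*

*Proof.* Consider $T$ iterations that do not terminate, with $\Lambda$ and $\overline N$ as in Theorem 5. We have $1\le\theta\le2R$ and $\delta\le G\le R$, where $\delta=\beta\varepsilon_0/\Delta$. Propositions 3 and 4 hold with the same proofs.

Put $V=(1-1/\Delta)\varepsilon/2$, and call an iteration *deep* if $f(x,\xi)\ge\theta+V$. After any other iteration, the relative gap is at most $\eta+V$. Except in the first iteration, this is at most $(1+1/\Delta)/2$ times the previous gap. The gap never increases, so only $O(\Lambda)$ iterations are not deep. We may therefore assume that at least $T/2$ are deep.

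Let $Q=(n+1)R^2\Lambda/\varepsilon^2$ and $r=c/(\nu Q\Lambda)$, where $c>0$ is a small constant. Cover $[\delta,R]$ by $O(\Lambda/r)$ intervals $[\widehat G,(1+r)\widehat G]$ with $\widehat G\ge\delta$. One interval contains the duality gaps of $k+1=\Omega(rT/\Lambda)$ deep iterations. If $k=0$, then $T=O(\Lambda/r)$ and we are done. Otherwise these iterations form a chain of depth $V$, and $T=O(k\Lambda/r)$.

Multiply identity (5) at $w_a$ by $G_a/\widehat G$. The new weights $\omega_i'=\omega_iG_a/\widehat G$ are at least $3/4$, and the new multiplier is $N_a/\widehat G$. So (7) holds with these values. Moreover,

$$\sum_i(1-\omega_i')^2\le\tfrac18+4r^2\overline N.$$

Since $N_a$ is nondecreasing, summation by parts gives $\sum_aN_a(\theta_{a+1}-\theta_a)\le2R\overline N$. The logarithms telescope as before. Hence

$$\sum_aD_a=O\big(kr^2\nu T+\nu RT\Lambda/\varepsilon_0\big),$$

and Proposition 3 gives

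$$k^2=O(Qkr^2\nu T)+O(Q\nu RT\Lambda/\varepsilon_0).$$

The first term is $O(c)\,k^2$, so it can be absorbed when $c$ is small. Using $k=\Omega(rT/\Lambda)$, we obtain $T=O(Q^3\nu^3R\Lambda^5/\varepsilon_0)$, which implies the claim. ∎

In [13], a point counts as well centered if each $\omega_i$ is within a constant factor of $1$. This weaker condition does not suffice in the worst case, however close the factor is to $1$ (see Appendix C for a proof).

**Proposition 10.** *Fix $r\in(0,1)$, $\eta_1$ and $\Delta$, and replace the first condition in (4) by $\max_i|\omega_i-1|\le r$. For all large powers of two $n$, there is an instance with $\nu,R=O(n)$ on which the variant can take $2^{\Omega(n)}$ iterations.*

## Appendix A. Proof of Proposition 1

For $x_i\in[0,1]$ and $a_i\in\{0,1\}$, we have $-|x_i-a_i|=|x_i+a_i-1|-1$. With this identity, both cost functions below are values of recourse problems with linearly many constraints and right-hand-side uncertainty.

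**(a)** Let $\mathcal X=[0,1]^n$, and let $a(t)$ be the binary expansion of $t$. For $0\le t\le2^n-2$, define the scenario $\xi_t=(t,a(t),a(t+1))$ and

$$
f(x,\xi_t)=1+\max\Big\{1-\|x-a(t)\|_1,\ \ 2^{-n-1}\big(t+\tfrac12\|x-a(t+1)\|_\infty\big)\Big\}.
$$

Then $1\le f\le2$, and the gradients of the affine pieces on $\mathcal X$ have entries in $[-1,1]$. So we may take $R=n$.

Start from $\xi_0$, and suppose that $\mathcal S=\{\xi_0,\dots,\xi_t\}$. Scenario $\xi_t$ forces a cost of at least $1+2^{-n-1}t$, with equality only at $a(t+1)$. No earlier scenario costs more at that point. Hence $a(t+1)$ is the unique master solution, and the lower bound is below $3/2$.

If $t\le2^n-3$, then $\xi_{t+1}$ costs $2$ at this point, while every other scenario costs less than $3/2$. So the gap exceeds $1/4$ and $\xi_{t+1}$ is added. The first $2^n-2$ iterations therefore do not terminate.

**(b)** Let $\mathcal X=\Xi=\{0,1\}^p$ and $\langle z\rangle=\sum_i2^{i-1}z_i$. Define

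$$
f(z,a)=1+\mathbf 1\big[\langle z\rangle\le\langle a\rangle\big]+\frac{\gamma}{3\cdot2^p}\big(2\langle z\rangle-\langle a\rangle+2^p\big).
$$

The indicator is the maximum of $0$, of $1-\|z-a\|_1$, and of the $p$ numbers $a_j-z_j-\sum_{i>j}|z_i-a_i|$. The last term of $f$ lies in $(0,\gamma]$. So in any restriction, the scenario with the largest $\langle a\rangle$ gives the optimal value up to the factor $1+\gamma$. Thus $h_\gamma=1$.

Identify vectors with the integers they encode, and start from scenario $0$. If $\mathcal S=\{0,\dots,t\}$ with $t\le2^p-2$, the unique master solution is $z=t+1$, with value at most $1+\gamma$. Its unique worst-case scenario is $t+1$, with cost above $2$. So the first $2^p-1$ iterations do not terminate. ∎

## Appendix B. Proof of Proposition 6

As in [24], we use repeated inequalities to steer the central path. Here every new scenario supplies further copies. They hold the iterate near a prescribed point, at which the next scenario is the worst one.

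*The prescribed points.* Let $H=2^J$. Index the coordinates by $0$ and by the pairs $(j,b)$ with $0\le j<J$ and $b\in\{0,1\}$. Write $t_j$ for the $j$-th bit of $t$. For $1\le t<H$, put

$$a_0(t)=0,\qquad a_{j,b}(t)=\min\{1,2^j/t\}\,\mathbf 1[t_j=b].$$

Each coordinate of $a$ has total variation $O(J)$, because the first factor is monotone and equals $1/l$ at the $l$-th switch of the bit. Define

$$d(1)=1,\qquad d(t+1)=d(t)+\frac1t+\|a(t+1)-a(t)\|_\infty,\qquad \bar x(t)=d(t)\mathbf 1+a(t).$$

Every coordinate of $\bar x$ increases by at least $1/t$ from $t$ to $t+1$. Let $Y=d(H-1)+1=O(J^2)$ and $\mathcal X=[0,Y]^n$.

For $1\le i\le H-2$, define

$$e_i(x)=\sum_{j}(x_{j,1-i_j}-x_0)-\frac1{4i}.$$

This function is $J$-Lipschitz in the $1$-norm and does not change when a multiple of $\mathbf 1$ is added to $x$. At $\bar x(t)$, its sum is the total of $\min\{1,2^j/t\}$ over the bits in which $i$ and $t$ differ. Since $t\le2i(t-i)$ for $1\le i<t$, we obtain

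$$
e_t(\bar x(t))=-\frac1{4t},\qquad e_i(\bar x(t))\ge\frac{t-i}{2t}\ \ (i<t),\qquad e_i(\bar x(t))\ge\frac3{4t}\ \ (i>t).\tag{8}
$$

*The scenarios.* Let $C_1=4H^2$, $C_2=16HC_1Y$ and $K=\lceil CJ^2Y\rceil$, where $C$ is a large absolute constant. Scenario $i\in\{0,\dots,H-2\}$ has one recourse variable $y\ge0$, cost $1+y$, and three kinds of constraints:

- $y\ge C_1(\bar x_l(i+1)-x_l)$ for every coordinate $l$;
- $y\ge-C_2e_i(x)$, if $i\ge1$;
- $K$ copies of $x_l\le Y$ for every $l$.

Thus $\nu=O(J^5)$ and $R=2^{O(J)}$. The point with $x_0=Y-1$ and all other coordinates equal to $Y$ shows that $\upsilon^\star=1$. The masters have no implicit equations.

*The run.* Start from scenario $0$. Suppose that the first $t-1$ iterations were exploration steps and that $\mathcal S=\{0,\dots,t-1\}$, where $t\le H-2$. By (6) and $\eta\le1/4$, the centered solution $w$ of iteration $t$ has $\theta\le2(t+1)\le2H$.

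Let $x'=\bar x(t)-(y_{t-1}/C_1)\mathbf 1$. Then $x\ge x'$ and $y_{t-1}/C_1\le1/(2H)$. Put $D=\|x-x'\|_1$, and let $w'$ be $w$ with $x$ replaced by $x'$. With $\rho_i=s_i(w')/s_i(w)$, identity (5) reads $\sum_i\omega_i(\rho_i-1)=0$.

The upper bounds and their copies contribute at least $3KtD/(4Y)$ to this sum. The $n$ constraints of the first kind in scenario $t-1$ have $\rho_i=0$. For the remaining constraints, use $1-\rho_i\le|s_i(w)-s_i(w')|/s_i(w')$. The totals of these bounds are as follows.

- The lower bounds on $x$ give at most $2D$, since $x'\ge\frac12\mathbf 1$.
- The constraints of the first kind in scenario $i\le t-2$ have slack at least $C_1(t-1-i)/(2t)$ at $w'$. Together they give $O(tJD)$.
- By (8), the constraints of the second kind give $O(tJ^2D)$.

All other slacks are unchanged. Therefore $KtD/Y=O(tJ^2D+J)$. For large $C$, this implies $D\le1/(8Jt)$.

By (8), we now have $e_t(x)\le-1/(8t)$ and $e_i(x)>0$ for $i>t$. So scenario $t$ costs at least $2C_1Y$. Later scenarios cost at most $1+C_1Y$, and earlier ones cost at most $\theta\le2H$. Hence $t$ is the unique worst-case scenario. Also $\overline U\ge2C_1Y\ge2\theta$ and $\underline L=1$. So iteration $t$ is an exploration step that adds scenario $t$, which completes the induction. ∎

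## Appendix C. Proof of Proposition 10

Let $\mathcal X=\Xi=[-1,1]^n$ with $n\ge1/r$. Let $f(x,\xi)=1+|\xi^\top x|$, written with one recourse variable and the constraints $y\ge0$ and $y\ge\pm\xi^\top x$. Then $\upsilon^\star=1$. Put $\underline\eta=\min\{\eta_1,1/(2\Delta)\}$ and $r'=3r\underline\eta/8$.

Choose sign vectors $\sigma_0,\sigma_1,\dots$ such that the first $n$ are orthogonal and $|\sigma_i^\top\sigma_j|\le r'n$ for all $i\ne j$. Start with the rows of a Hadamard matrix. By Hoeffding's inequality, the list can be extended as long as it has fewer than $\frac12\exp(r'^2n/2)$ members. So it has length $2^{\Omega(n)}$.

Start from scenario $\sigma_0$. Suppose that iteration $t$ has $\mathcal S=\{\sigma_0,\dots,\sigma_{t-1}\}$ and $\eta\ge\underline\eta$. The central path of the master consists of the points with $\theta>1$, $x=0$ and $y_\xi=3(\theta-1)/4$. Their duality gap is $G=(\theta-1)(1+n/(2t))$. Take the point with $G=\eta\theta$, and change only $x$, to $\sigma_t/n$. The dual solution stays feasible, and $G$ is unchanged by (3).

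The slacks of the bounds on $x$ change by the factors $1\pm1/n$. If $t<n$, no other slack changes. If $t\ge n$, then $y_\xi\ge3G/8\ge3\underline\eta/8$, while $|\sigma_i^\top x|\le r'$ for $i<t$. In both cases every slack changes by a factor in $[1-r,1+r]$, so the solver may return this point.

Its worst-case scenarios are $\pm\sigma_t$, which have the same block and cost $2$. So the relative gap remains $1/2$, and the next tolerance is at least $\underline\eta$. The variant continues until the list is exhausted. ∎
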